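\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries The trade-off between over-parametrization and rate of convergence in the hierarchical max-pooling model\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We study image classification when the a posteriori probability satisfies a $(p,C)$-smooth hierarchical max-pooling model with $p\ge1$ and windows of $D=4^l$ pixels, and the distribution of the images is arbitrary. We join $K$ randomly initialized convolutional networks with squared ReLU activation by a special output layer, and train them with a special loss by one pass of stochastic gradient descent. For every $K$ between a fixed power of the sample size $n$ and $\exp(n^{2/(p+2)})$, the excess misclassification probability is, up to a logarithmic factor, at most
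\[
\big(n\cdot(\log K)^{D/4-1}\big)^{-p/(2p+D)},
\]
whatever the size of the images. For sufficiently large images we prove a matching lower bound, for each such $K$, for statistical query algorithms with $K^2$ queries answered to sampling accuracy. For arbitrary algorithms, $l\ge2$ and sufficiently large images, we prove the corresponding bound on the exponent with $D/2$ in place of $D$, assuming subexponential hardness of noisy XOR equations. Under this hypothesis the minimax exponent $p/(2p+4)$ can be reached in time $\exp(n^\beta)$ if and only if $\beta\ge 2/(p+2)$.

\section{Introduction}

\subsection{Scope of the paper}

The hierarchical max-pooling model of Kohler, Krzy\.zak and Walter (2022) describes an object which may appear anywhere in an image and which is composed of parts on $l$ levels. Convolutional networks that minimize an empirical risk attain in this model, up to logarithmic factors, the rate $n^{-p/(2p+4)}$. This rate depends neither on the size of the image nor on the size of the object.

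Kohler, Krzy\.zak and S\"anger (2024) obtained a rate with the same two properties for stochastic gradient descent, namely $(\log n)^2 n^{-\min\{p/(4p+8),1/8\}}$. Their estimate combines more than $e^{2n^{1.5}}$ networks. This leaves open what the over-parametrization is needed for. It could be an artifact of the proof, which a finer analysis of the inner weights would remove. It could also be the true price of the rate.

We answer this question quantitatively. We show which rate stochastic gradient descent can attain with a given number $K$ of networks, and we give lower bounds which allow any architecture and any loss. Independence of the size of the \emph{image} needs only polynomially many networks. Independence of the size of the \emph{object} needs an effort exponential in a power of $n$, unconditionally for statistical query algorithms and under a hardness hypothesis for all algorithms.

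\subsection{Pattern recognition}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, where $X\in[0,1]^{d_1\times d_2}$ is a grey scale image and $Y\in\{-1,1\}$ is its class. Write $\eta(x)=\PROB\{Y=1|X=x\}$. The Bayes classifier $f^*$ equals $1$ where $\eta\ge1/2$ and $-1$ elsewhere. We measure the error of a data-dependent, possibly randomized classifier $\hat C$ by
\begin{equation}\label{excess}
\cE(\hat C)=\PROB\{\hat C(X)\ne Y\}-\PROB\{f^*(X)\ne Y\}
=\EXP\big\{|2\eta(X)-1|\cdot 1_{\{\hat C(X)\ne f^*(X)\}}\big\}.
\end{equation}
If $\hat C$ arises by thresholding an estimate $\eta_n$ at $1/2$, then $\cE(\hat C)\le2\,\EXP|\eta_n(X)-\eta(X)|$ (Theorem 2.2 in Devroye, Gy\"orfi and Lugosi (1996)).

\subsection{Main results}

Assume that $\eta$ satisfies a $(p,C)$-smooth hierarchical max-pooling model of level $l$, where $p\ge1$. Set $D=4^l$,
\begin{equation}\label{rate}
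\rho_{n,K}=\big(n\cdot(\log K)^{D/4-1}\big)^{-\frac{p}{2p+D}}
\qquad\mbox{and}\qquad \beta^*=\frac{2}{p+2}.
\end{equation}
We define a classifier $\hat C_n$ which consists of $K$ convolutional networks with max-pooling and is trained by $n$ steps of stochastic gradient descent. Its activation function, output layer and loss differ from those of Kohler, Krzy\.zak and S\"anger (2024). Theorem \ref{th2} shows that for large $n$
\[
\cE(\hat C_n)\le c_5\cdot(\log n)^{1+p/4}\cdot\rho_{n,K}
\qquad\mbox{whenever}\qquad n^{c_2}\le K\le\exp(n^{\beta^*}).
\]
The constants depend neither on the distribution of $X$ nor on $d_1,d_2$. For $\log K$ of order $n^\beta$ the exponent of the rate is
\begin{equation}\label{expo}
a_D(\beta)=\frac{p\,(1+\beta(D/4-1))}{2p+D}
=\Big(1-\frac{\beta}{\beta^*}\Big)\cdot\frac{p}{2p+D}+\frac{\beta}{\beta^*}\cdot\frac{p}{2p+4}.
\end{equation}
So it moves linearly from the classical exponent for a smooth function of $D$ variables to the minimax exponent of the model.

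The two lower bounds concern the worst case over the model, for images which contain $2^{D/4-1}$ disjoint windows. Theorem \ref{th3} treats algorithms which see the distribution through $K^2$ expectations, each known to sampling accuracy. Every such algorithm has an error of at least $c_6\cdot\rho_{n,K}$. Our training procedure keeps its guarantee when it is run in this way, so the trade-off for these algorithms is determined up to the logarithmic factor.

Theorem \ref{th4} treats arbitrary algorithms with running time $\exp(n^\beta)$, for $l\ge2$ and $0<\beta\le\beta^*$. Under a hardness hypothesis for noisy XOR equations their exponent is at most $a_{D/2}(\beta)$. This is smaller than the minimax exponent for every $\beta<\beta^*$, and it has the same limit $p\beta/4$ as $a_D(\beta)$ for $l\to\infty$. For fixed $l$ and $\beta<\beta^*$ we do not close the gap between $a_D(\beta)$ and $a_{D/2}(\beta)$.

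\subsection{Discussion of related results}

Empirical risk minimizers in the hierarchical max-pooling model were analyzed by Kohler, Krzy\.zak and Walter (2022) and Kohler and Langer (2025). For the optimality of the exponent $p/(2p+4)$ see Zhang, Shi and Zhou (2025). The work closest to ours is Kohler, Krzy\.zak and S\"anger (2024). From it we take the idea that the random initialization supplies good networks and that training selects among them. There a single random network has to approximate all of $\eta$. Here it has to be accurate only for windows in a small cube, and training assembles many such networks. For average pooling without hierarchy, Kohler, Krzy\.zak and Walter (2024) analyzed gradient descent with polynomially many networks, with a rate which depends on the size of the window.

Brutzkus and Globerson (2021) study gradient descent with max-pooling for images made of orthogonal patterns. Efficient learning of maxima has also been studied for probabilistic decision lists (Kearns and Schapire (1994)), in multiple-instance learning (Sabato and Tishby (2012)) and, under assumptions on the design, in max-affine regression (Ghosh et al.\ (2019)). Our general result uses the potential function of Winnow (Littlestone (1988)) and the fact that gradient descent on squared weights acts multiplicatively (cf.\ Amid and Warmuth (2020)). Our loss comes from the representation of the squared loss as a mixture of threshold losses (Schervish (1989)).

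Ren et al.\ (2026), Bruna (2026) and Daniely (2026) show that deep networks learn certain hierarchies efficiently, using special input distributions or labels for intermediate levels. Furman et al.\ (2026) show that tree tensor networks cannot be learned efficiently from statistical queries in the worst case. These papers do not concern nonparametric rates for a hierarchy of fixed size.

Statistical queries are due to Kearns (1998), and accuracies depending on the variance to Feldman et al.\ (2017). Our lower bounds embed XOR equations into the model. Given this embedding, the proof of Theorem \ref{th3} follows the hypercontractivity arguments of Feldman, Perkins and Vempala (2018) and Dudeja and Hsu (2021). Auer, Long and Srinivasan (1998) connected multiple-instance learning with disjunctive normal forms. Daniely, Linial and Shalev-Shwartz (2013) and Barak and Moitra (2016) derived limits on efficient learning from random constraint satisfaction problems. The simulation of labels in the proof of Theorem \ref{th4} is a rejection kernel in the sense of Brennan, Bresler and Huleihel (2018). Trade-offs with subexponential running time are known for XOR equations (Raghavendra, Rao and Schramm (2017)) and for sparse principal components (Ding et al.\ (2024)).

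\subsection{Notation}

We write $z_+=\max\{z,0\}$, and $\log$ is the natural logarithm. A \emph{window} is a square of $2^l\times2^l$ adjacent pixels. The contents of all (overlapping) windows of an image $x$ are denoted by $x_{(1)},x_{(2)},\ldots\in[0,1]^D$. Constants $c,c_1,c_2,\dots$ are positive and depend at most on $p$, $C$ and $l$, and $c$ may change from line to line. Running time counts elementary operations on real numbers.

\subsection{Outline}

Section \ref{se2} shows that stochastic gradient descent learns the maximum of an unknown subset of $K$ given functions. Section \ref{se3} defines the classifier and states the upper and lower bounds. All proofs are in Section \ref{se4}.

\section{A general result}\label{se2}

Let $K\ge2$, $T\in\N$, $\eps=1/T$ and $\psi(s)=1/(1+e^{-s})$. Let $h_1,\dots,h_K$ be functions of the image with values in $(-\infty,1]$, and let $w_1,\dots,w_K$ be outer weights. The output layer has the $2T$ units
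\[
S_i(x)=\sum_{k=1}^Kw_k^2\cdot\psi_{k,i}(x),\qquad\mbox{where}\quad
\psi_{k,i}(x)=\psi\Big(\frac{h_k(x)-i\eps}{\eps}\Big)\quad(i=1,\dots,2T).
\]
We read $S_i(x)\ge1$ as the statement $\eta(x)\ge i\eps$. The corresponding estimate of $\eta(x)$ is
\begin{equation}\label{theta}
\theta(x)=\eps\cdot\#\{i:S_i(x)\ge1\}.
\end{equation}
The loss at an observation $(x,y)$ is
\begin{equation}\label{loss}
\eps\cdot\sum_{i=1}^{2T}\Big(i\eps-\frac{1+y}{2}\Big)\cdot\min\{1,S_i(x)\}.
\end{equation}
If all the minima were $0$ or $1$, this would be a Riemann sum for $\frac12(\theta(x)-\frac{1+y}{2})^2$, up to a term which depends only on $y$. We give $\min\{1,\cdot\}$ the derivative $0$ at $1$. Then the derivative of (\ref{loss}) with respect to $w_k$ is $2w_kG_k(x,y)$, where
\[
G_k(x,y)=\eps\cdot\sum_{i:\,S_i(x)<1}\Big(i\eps-\frac{1+y}{2}\Big)\cdot\psi_{k,i}(x)\in[-4,4].
\]
Set $\tau=(\log K)/n$. We use the stepsize $\lambda=1/320$ and the weight decay $\omega=40\tau$, and define
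\begin{equation}\label{sgd}
w_k^{(0)}=K^{-1/2},\qquad
w_k^{(t+1)}=w_k^{(t)}-2\lambda\, w_k^{(t)}\big(\hat G_k^{(t)}+\omega\big)\qquad(t=0,\dots,n-1).
\end{equation}
An upper index $(t)$ refers to the state after $t$ steps. The functions $h_k=h_k^{(t)}$ may change as well, as long as they are determined by the first $t$ steps. We consider two versions of the gradient.
\begin{itemize}
\item[(S)] \emph{Stochastic gradient descent:} $\hat G_k^{(t)}=G_k^{(t)}(X_{t+1},Y_{t+1})$.
\item[(Q)] \emph{Gradient descent with inexact gradients:} $\hat G_k^{(t)}$ is any number with
\[
\big|\hat G_k^{(t)}-\EXP\, G_k^{(t)}(X,Y)\big|\le\sqrt{\tau\cdot\EXP\, G_k^{(t)}(X,Y)^2}+4\tau,
\]
where the expectations are taken over $(X,Y)$ only.
\end{itemize}
Finally we draw $\hat t$ uniformly from $\{0,\dots,n-1\}$, independently of everything else, and set $\eta_n=\theta^{(\hat t)}$.

\begin{theorem}\label{th1}
Let $T\ge\log n$, $\omega\le1$, $N\in\N$ and $\delta\ge\eps$. Assume that there is a fixed set $I\subseteq\{1,\dots,K\}$ with at most $N$ elements such that for all $x$ and $t$
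\begin{equation}\label{ass}
\eta(x)-\delta\le\max_{k\in I}h_k^{(t)}(x)\le\eta(x)-\eps\cdot\log(NT^2).
\end{equation}
Then in both versions (S) and (Q), with an absolute constant $c_1$,
\[
\EXP|\eta_n(X)-\eta(X)|\le\frac{c_1}{\eps}\cdot\Big(\frac{N\cdot\log K}{n}+\delta^2\Big).
\]
\end{theorem}

\head{Remark 1.} If $\eps$ and $\delta$ are of order $\sqrt{N(\log K)/n}$ up to logarithmic factors, then so is the error. This is the bound one gets from a search through all $K^N$ candidates for $I$, but the cost of (\ref{sgd}) is linear in $K$. Nothing is assumed about the distribution of $X$, or about how many of the functions in $I$ are close to the maximum at the same image.

\section{Image classification using deep convolutional neural networks}\label{se3}

\subsection{Convolutional neural network classifiers}

We use the activation function $\sigma(s)=(s_+)^2$, applied componentwise. A network with $H$ hidden layers of width $W$ maps a window $z\in[0,1]^D$ to
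\[
F_\vartheta(z)=(A_{H+1}\circ\sigma\circ A_H\circ\dots\circ\sigma\circ A_1)(z).
\]
Here $A_1:\R^D\to\R^W$, $A_2,\dots,A_H:\R^W\to\R^W$ and $A_{H+1}:\R^W\to\R$ are affine, and $\vartheta$ is the vector of all their coefficients. We set
\[
h_\vartheta(x)=\min\Big\{1,\ \max_jF_\vartheta(x_{(j)})\Big\}.
\]
This is a convolutional network with $W$ channels, followed by global max-pooling and a truncation. Its filters have size $2^l\times2^l$ in the first layer and size $1\times1$ in the other layers.

\subsection{Definition of the estimate}\label{se3sub2}

We draw all components of $\vartheta_1^{(0)},\dots,\vartheta_K^{(0)}$ uniformly from $[-n,n]$, independently of each other and of the data. Then we run (\ref{sgd}) with $h_k^{(t)}=h_{\vartheta_k^{(t)}}$.

In version (S) the inner weights take a simultaneous gradient step for the loss (\ref{loss}), with any nonnegative stepsize and any convention at points of non-differentiability. They are then projected onto $\|\vartheta_k-\vartheta_k^{(0)}\|_\infty\le n^{-c_4}$. In version (Q) they are kept fixed.

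The classifier is $\hat C_n(x)=1$ if $\eta_n(x)\ge1/2$, and $\hat C_n(x)=-1$ otherwise. Equivalently, it checks whether the single linear combination $S^{(\hat t)}_{\lceil T/2\rceil}(x)$ is at least $1$. The other output units are needed only for training.

\subsection{Main results}

The next two definitions restate the model of Kohler, Krzy\.zak and Walter (2022).

\begin{definition}
Let $p>0$ and $q=\lceil p\rceil-1$. A function on $\R^4$ is $(p,C)$-smooth if its partial derivatives of order $q$ exist and are H\"older continuous with exponent $p-q$ and constant $C$.
\end{definition}

\begin{definition}\label{de2}
Divide a window repeatedly into quadrants. The resulting squares of side $2^l,2^{l-1},\dots,2$ are called nodes, and those of side $2$ are called leaves. Attach to each node $v$ a $(p,C)$-smooth function $g_v:\R^4\to[0,1]$, and set
\[
f_v(z)=g_v(u_v(z))\qquad(z\in[0,1]^D).
\]
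For a leaf $v$, the vector $u_v(z)$ consists of its four grey values. For any other node it consists of the values $f_{v'}(z)$ of its four quadrants $v'$. Let $f$ be the function $f_v$ of the whole window. If
\[
\eta(x)=\max_jf(x_{(j)})\qquad\mbox{for all }x,
\]
then $\eta$ satisfies a $(p,C)$-smooth hierarchical max-pooling model of level $l$.
\end{definition}

From now on $p\ge1$, $C>0$, $l\in\N$ and $d_1,d_2\ge2^l$. We denote by $\cP$ the class of all distributions of $(X,Y)$ for which $\eta$ satisfies this model. Recall $\rho_{n,K}$, $\beta^*$ and $a_D$ from (\ref{rate}) and (\ref{expo}).

\begin{theorem}\label{th2}
There are constants $c_2,\dots,c_5,n_0\in\N$, depending only on $p$, $C$ and $l$, with the following property. Let $n\ge n_0$ and $n^{c_2}\le K\le\exp(n^{\beta^*})$. Set
\[
H=l(q+3),\quad r=\Big\lfloor\Big(\frac{\log K}{c_2\log n}\Big)^{1/4}\Big\rfloor,\quad W=c_3r^2,\quad
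T=\Big\lceil\frac{(\log n)^{1-p/4}}{\rho_{n,K}}\Big\rceil,
\]
and define $\hat C_n$ as in Subsection \ref{se3sub2}. Then for every distribution in $\cP$, in both versions (S) and (Q),
\[
\cE(\hat C_n)\le2\,\EXP|\eta_n(X)-\eta(X)|\le c_5\cdot(\log n)^{1+p/4}\cdot\rho_{n,K}.
\]
\end{theorem}

\head{Remark 2.} Version (S) has running time at most $c\,d_1d_2n^2K$. The rate arises as follows, up to logarithmic factors. On a cube of windows with side $1/M$, the best of $K$ random networks approximates $f$ with error $(M(\log K)^{1/4})^{-p}$. By Theorem \ref{th1}, finding one such network for each of the $M^D$ cubes causes an error $\sqrt{M^D(\log K)/n}$. Balancing the two terms gives $\rho_{n,K}$. The cubes cannot be fitted separately, because a label does not reveal which window produced it.

\medskip
Our first lower bound concerns the following class of algorithms.

\begin{definition}\label{de3}
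An $(n,K)$-query algorithm is a possibly randomized procedure which chooses, one after the other, at most $K^2$ measurable functions $\phi$ of $(x,y)$ with values in $[-1,1]$, and then outputs a classifier. For each $\phi$ it is told a number whose distance from $\EXP\phi(X,Y)$ is at most
\[
\sqrt{\tau\cdot\EXP\phi(X,Y)^2}+\tau,\qquad\mbox{where }\tau=\frac{\log K}{n}.
\]
Such answers are called admissible. The procedure has no other access to the distribution, and its own computations are not restricted.
\end{definition}

By Bernstein's inequality this is, up to a constant factor, the accuracy with which $n$ observations estimate $K^2$ given expectations simultaneously. Gradient descent for any architecture and any loss with bounded gradients is such an algorithm, if it uses at most $K^2$ partial derivatives of the risk and knows them to this accuracy. In particular, version (Q) of our estimate asks the $nK\le K^2$ queries $G_k^{(t)}/4$.

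\begin{theorem}\label{th3}
Assume that the images contain $2^{D/4-1}$ pairwise disjoint windows, and let $n\in\N$ and $K\ge3$. For every $(n,K)$-query algorithm there are a distribution in $\cP$ and admissible answers such that its output $\hat C$ satisfies
\[
\cE(\hat C)\ge c_6\cdot\rho_{n,K}.
\]
\end{theorem}

\head{Remark 3.} The proof of Theorem \ref{th2} uses about the training of the inner weights only that they stay near their initial values. Theorem \ref{th3} shows that, among query algorithms and in the worst case over $\cP$, this loses at most a logarithmic factor. For polynomial $K$ the best exponent is $p/(2p+D)$, so the hierarchy does not improve the exponent at all. For $l=2$ the size condition holds for images with $16\times8$ pixels.

\medskip
Algorithms with access to single observations, including stochastic gradient descent with exact arithmetic, can be stronger than query algorithms (cf.\ Abbe et al.\ (2021)). To cover them we need a hypothesis.

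An instance of \emph{noisy $\kappa$-XOR} with $N$ variables consists of $m$ pairs $(\bi_j,b_j)$. The $\bi_j$ are independent, uniformly distributed $\kappa$-tuples of distinct elements of $\{1,\dots,N\}$. In the \emph{null case} the $b_j$ are independent uniform signs. In the \emph{planted case} a vector $\xi\in\{-1,1\}^N$ is drawn uniformly, and $b_j$ is the product of the components of $\xi$ indexed by $\bi_j$, flipped independently with probability $1/4$.

\head{Hypothesis (H$_\kappa$).} \emph{Let $0<y<1$, $0<\mu<y+(1-y)\kappa/2$ and $m=\lceil N^\mu\rceil$. There is no randomized test with running time $\exp(O(N^y))$ whose acceptance probabilities in the two cases differ by a positive constant for all large $N$.}

\medskip
For $\kappa\ge3$ this unproven hypothesis says that the known trade-off between time and number of equations (Raghavendra, Rao and Schramm (2017)) cannot be improved. It is supported by sum-of-squares lower bounds (Kothari et al.\ (2017)) and low-degree lower bounds (Bangachev et al.\ (2024)).

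\begin{theorem}\label{th4}
Let $l\ge2$, assume (H$_{D/4}$), and assume that the images contain $2^{D/4-1}$ pairwise disjoint windows. Let $0<\beta\le\beta^*$. Let $\hat C_n$ be any classifiers which can be computed from $n$ observations and evaluated in time $\exp(O(n^\beta))$. If $\sup_{\cP}\cE(\hat C_n)=O(n^{-a})$, then
\[
a\le a_{D/2}(\beta)=\frac{p\,(1+\beta(D/8-1))}{2p+D/2}.
\]
\end{theorem}

\head{Remark 4.} Under the assumptions of Theorem \ref{th4}, Theorems \ref{th2} and \ref{th4} give two exact statements about all algorithms (with rates understood up to logarithmic factors). First, for each $l\ge2$ the minimax exponent is attainable in time $\exp(n^\beta)$ if and only if $\beta\ge\beta^*$. Second, an exponent $0<a\le p/(2p+4)$ is attainable in this time for every level $l$ if and only if $\beta\ge4a/p$. For $p\le2$ the exponent $p/(4p+8)$ of Kohler, Krzy\.zak and S\"anger (2024) corresponds to $\beta=1/(p+2)$. So the power $n^{1.5}$ in the size of their estimate can be lowered to $n^{1/(p+2)}$ by changing the estimate, and no further.

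\section{Proofs}\label{se4}

\subsection{Proof of Theorem \ref{th1}}

The loss (\ref{loss}) is not convex. Our first lemma takes the place of convexity. For fixed weights and functions $h_k$ set
\[
\bar G_k(x)=\eps\sum_{i:\,S_i(x)<1}(i\eps-\eta(x))\,\psi_{k,i}(x)
\qquad\mbox{and}\qquad
U_k(x)=\eps\sum_{i:\,S_i(x)<1}\psi_{k,i}(x).
\]
Then $\bar G_k(X)=\EXP\{G_k(X,Y)|X\}$ and $|G_k|\le2U_k\le4$.

\begin{lemma}\label{le1}
Assume (\ref{ass}) with $\delta\ge\eps$. Then for all outer weights and at every image
\[
\Gamma:=\sum_{k=1}^Kw_k^2\Big(\bar G_k-\frac{U_k^2}{8}\Big)-16\sum_{k\in I}\Big(\bar G_k+\frac{U_k^2}{8}\Big)
\ \ge\ \frac{\eps}{3}\cdot|\theta-\eta|\cdot1_{\{\theta<2\}}-240\,\delta^2.
\]
\end{lemma}

\head{Proof.} Fix the image, and put $\Delta=\eta-\theta$ and $s_i=i\eps-\theta$. Since $\psi(s)/e\le\psi(s-1)\le\psi(s)$, we have
\begin{equation}\label{mono}
S_i/e\le S_{i+1}\le S_i .
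\end{equation}
Hence $S_i<1$ holds exactly if $s_i>0$, and for these indices $s_i$ runs through $\eps,2\eps,\dots$. All sums over $i$ below are restricted to these indices. From $\psi\le1$ we get
\[
U_k^2\le2\eps^2\sum_i\psi_{k,i}\sum_{i'\le i}\psi_{k,i'}\le2\eps\sum_is_i\,\psi_{k,i}.
\]
Because of $i\eps-\eta=s_i-\Delta$ this implies
\begin{equation}\label{two}
\bar G_k-\frac{U_k^2}{8}\ge\eps\sum_i\Big(\frac34s_i-\Delta\Big)\psi_{k,i},
\qquad
\bar G_k+\frac{U_k^2}{8}\le\eps\sum_i\Big(\frac54s_i-\Delta\Big)\psi_{k,i}.
\end{equation}

In the \emph{first step of the proof} we bound the first sum in $\Gamma$, which we call $\Gamma_1$. By (\ref{two}),
\[
\Gamma_1\ge\eps\sum_i\Big(\frac34s_i-\Delta\Big)S_i .
\]
If $\Delta\le0$, all terms are nonnegative. If moreover $\Delta<0$ and $\theta<2$, then $0<\theta<2$, and by (\ref{mono}) the first index in the sum has $S_i\ge1/e$. If $\Delta>0$, we use $S_i<1$ and obtain $\Gamma_1\ge-\int_0^\infty(\Delta-\frac34s)_+\,ds$. Thus
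\begin{equation}\label{g1}
\Gamma_1\ge\frac\eps3\,|\Delta|\cdot1_{\{\theta<2\}}\quad\mbox{if }\Delta\le0,
\qquad\qquad
\Gamma_1\ge-\frac23\Delta^2\quad\mbox{if }\Delta>0.
\end{equation}

In the \emph{second step of the proof} we show
\begin{equation}\label{g2}
\sum_{k\in I}\Big(\bar G_k+\frac{U_k^2}{8}\Big)\le14\,\eps^2-\frac3{16}\,\Delta_+\,(\Delta-2\delta)_+ .
\end{equation}
Let $k\in I$ and split the second sum in (\ref{two}) into two parts. For $i\eps>\eta-\eps$, assumption (\ref{ass}) gives $\psi_{k,i}\le e\,\eps^2/N$. Also $\frac54s_i-\Delta=\frac54i\eps-\frac14\theta-\eta\le\frac52$. Since there are at most $2T$ indices, this part contributes at most $5e\,\eps^2/N\le14\,\eps^2/N$.

The remaining indices, if there are any, have $s_i=\eps,\dots,J\eps$ with $(J+1)\eps\le\Delta$. Along them $\psi_{k,i}$ decreases, while $\frac54s_i-\Delta$ increases and has the mean $\frac58(J+1)\eps-\Delta\le-\frac38\Delta$. By Chebyshev's sum inequality they contribute at most
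\[
-\frac38\,\Delta\cdot\eps\sum_{i:\,s_i\le J\eps}\psi_{k,i}\ \le\ 0 .
\]
By (\ref{ass}) one $k\in I$ satisfies $h_k\ge\eta-\delta$. For this $k$ we have $\psi_{k,i}\ge1/2$ whenever $0<s_i\le\Delta-\delta$. These indices belong to the second part, and there are at least $(\Delta-2\delta)/\eps$ of them. This proves (\ref{g2}).

For $\Delta\le0$ the assertion follows at once from (\ref{g1}) and (\ref{g2}). For $\Delta>0$ they give
\[
\Gamma\ge-\frac23\Delta^2+3\Delta(\Delta-2\delta)-224\,\eps^2
\ge2\Delta^2-6\delta\Delta-224\,\delta^2\ge\delta\Delta-231\,\delta^2,
\]
where we used $2\Delta^2-7\delta\Delta+7\delta^2\ge0$. \qed

\head{Proof of Theorem \ref{th1}.} Let $\EXP_t$ be the conditional expectation given the first $t$ steps. We omit the index $t$ where possible and write
\[
Z_k=\hat G_k+\omega,\qquad\mu_k=\int\bar G_k\,d\PROB_X,\qquad V_k=\int U_k^2\,d\PROB_X\le4 .
\]

In the \emph{first step of the proof} we show that in both versions
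\begin{equation}\label{mom}
|Z_k|\le6,\qquad|\EXP_tZ_k-\mu_k-\omega|\le\frac{V_k}{16}+\frac\omega2,\qquad\EXP_tZ_k^2\le10V_k+5\omega .
\end{equation}
In version (S) this follows from $\EXP_t\hat G_k=\mu_k$, $|G_k|\le2U_k$ and $\omega\le1$. In version (Q) we have
\[
|\hat G_k-\mu_k|\le2\sqrt{\tau V_k}+4\tau\le\frac{V_k}{16}+20\tau=\frac{V_k}{16}+\frac\omega2 .
\]
Together with $|\mu_k|\le2\sqrt{V_k}$ this yields $|Z_k|\le\frac{17}8\sqrt{V_k}+\frac32\omega$, which implies the other two bounds.

In the \emph{second step of the proof} we study the potential
\[
\Phi_t=\sum_{k=1}^K(w_k^{(t)})^2+16\sum_{k\in I}\log\frac{32}{(w_k^{(t)})^2}.
\]
Since $s/2+16\log(32/s)\ge0$ for $s>0$, we have
\begin{equation}\label{pot}
\Phi_t\ge\frac12\sum_{k=1}^K(w_k^{(t)})^2\qquad\mbox{and}\qquad\Phi_0\le1+16N\log(32K).
\end{equation}
One step multiplies $w_k^2$ by $(1-2\lambda Z_k)^2$, where $|2\lambda Z_k|\le1/2$. By (\ref{mom}) and $\lambda=1/320$, the conditional expectation of the increment of $w_k^2$ is
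\[
-4\lambda w_k^2\,(\EXP_tZ_k-\lambda\EXP_tZ_k^2)\le-4\lambda w_k^2\Big(\mu_k-\frac{V_k}8\Big).
\]
Using $-\log(1-s)\le s+s^2$ for $|s|\le1/2$, we see that the conditional expectation of the increment of $-\log w_k^2$ is at most
\[
4\lambda\,(\EXP_tZ_k+2\lambda\EXP_tZ_k^2)\le4\lambda\Big(\mu_k+\frac{V_k}8+2\omega\Big).
\]
We sum over $k$ and apply Lemma \ref{le1}:
\begin{align}
\frac{\EXP_t\Phi_{t+1}-\Phi_t}{4\lambda}
&\le-\int\Gamma\,d\PROB_X+32N\omega\nonumber\\
&\le-\frac\eps3\int|\theta^{(t)}-\eta|\cdot1_{\{\theta^{(t)}<2\}}\,d\PROB_X+240\,\delta^2+32N\omega.\label{drift}
\end{align}

In the \emph{third step of the proof} we sum over $t$. Set $\Xi=\Phi_0/(4\lambda n)+240\,\delta^2+32N\omega$. Then (\ref{drift}) and $\Phi_n\ge0$ imply
\[
\EXP\big\{|\eta_n(X)-\eta(X)|\cdot1_{\{\eta_n(X)<2\}}\big\}\le\frac{3\,\Xi}\eps
\qquad\mbox{and}\qquad\EXP\Phi_t\le n\,\Xi\quad(t\le n).
\]
If $\theta^{(t)}(x)=2$, then $h_k\le1$, (\ref{pot}) and $T\ge\log n$ give $1\le S_{2T}^{(t)}(x)\le2e^{-T}\Phi_t\le2\Phi_t/n$. Hence $\PROB\{\eta_n(X)=2\}\le2\,\Xi$. Altogether $\EXP|\eta_n(X)-\eta(X)|\le7\,\Xi/\eps$, and the assertion follows from (\ref{pot}) and $\omega=40(\log K)/n$. \qed

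\subsection{Proof of Theorem \ref{th2}}

\subsubsection{Approximation error}

We need networks which are accurate on one cube and do not exceed $f$ by much elsewhere. As in Kohler and Langer (2021), the number of stored Taylor coefficients is of the order of the squared width.

\begin{lemma}\label{le2}
There is $c_3\in\N$ such that the following holds. Let $f$ be as in Definition \ref{de2}, let $r,M\in\N$, and let $Q\subseteq[0,1]^D$ be a cube of side $1/M$. Then there is a network $F_Q$ with $l(q+3)$ hidden layers of width $c_3r^2$ and weights bounded by $c_3rM$ such that
\[
F_Q\le f+c_3(rM)^{-p}\ \mbox{ on }[0,1]^D\qquad\mbox{and}\qquad F_Q\ge f-c_3(rM)^{-p}\ \mbox{ on }Q .
\]
\end{lemma}

\head{Proof.} Put $m=rM$. The Taylor polynomial of degree $q$ of $g_v$ at a point $u_0$ differs from $g_v(u)$ by at most $c\|u-u_0\|^p$. Since $g_v$ is bounded, this polynomial is bounded by $c$ on the unit ball around $u_0$. So all derivatives of $g_v$ up to order $q$ are bounded by $c$. As $p\ge1$, the functions $g_v$ and $u_v$ are Lipschitz continuous with a constant $c$.

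In the \emph{first step of the proof} we define $F_Q$. The quadratic B-spline
\[
B(s)=\tfrac12\big(\sigma(s)-3\sigma(s-1)+3\sigma(s-2)-\sigma(s-3)\big)
\]
is nonnegative and vanishes outside $[0,3]$, and its integer translates sum to $1$. Let $z_Q$ be the center of $Q$, and let $P_{v,\nu}$ be the Taylor polynomial of $g_v$ at $\nu/m$. With a constant $c_*$ chosen below set
\[
\hat g_v(u)=\sum_{\nu\in\Z^4:\ \|\nu/m-u_v(z_Q)\|_\infty\le c_*/M}P_{v,\nu}(u)\prod_{i=1}^4B(mu_i-\nu_i).
\]
On the support of the $\nu$-th product we have $|P_{v,\nu}-g_v|\le cm^{-p}$. Therefore $|\hat g_v|\le c$ everywhere, and
\[
|\hat g_v(u)-g_v(u)|\le cm^{-p}\qquad\mbox{if }\|u-u_v(z_Q)\|_\infty\le(c_*-3)/M,
\]
with constants that do not depend on $c_*$.

Define $\hat u_v$, $\hat f_v$ and $\hat f$ as in Definition \ref{de2} with $\hat g_v$ in place of $g_v$. Let $Q^+$ be the set of points of $[0,1]^D$ within supremum distance $1/M$ of $Q$. We claim $|\hat f_v-f_v|\le cm^{-p}$ on $Q^+$. If $v$ is a leaf or if the claim holds for the quadrants of $v$, then for $z\in Q^+$
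\[
\|\hat u_v(z)-u_v(z_Q)\|_\infty\le cm^{-p}+c/M\le(c_*-3)/M,
\]
provided $c_*$ is large enough. The claim for $v$ now follows from the Lipschitz continuity of $g_v$.

Write $Q=\prod_i[a_i,b_i]$, let $c'$ be a constant with $|\hat f|\le c'$, and set
\[
F_Q(z)=\hat f(z)-c'\sum_{i=1}^D\big(\sigma(M(z_i-b_i))+\sigma(M(a_i-z_i))\big).
\]
Then $F_Q=\hat f$ on $Q$, $F_Q\le\hat f$ on $Q^+$, and $F_Q\le0\le f$ outside $Q^+$. This proves both inequalities.

In the \emph{second step of the proof} we compute $F_Q$ by a network. Because of $s^2=\sigma(s)+\sigma(-s)$ and $4ss'=(s+s')^2-(s-s')^2$, four neurons multiply two affine functions of the previous layer exactly. Taking $s'=1$, they pass a value on to the next layer. Write $B_{i,\nu_i}=B(mu_i-\nu_i)$ and expand the Taylor polynomials into monomials:
\[
\hat g_v(u)=\sum_{|\alpha|\le q}u^\alpha\sum_{\nu_1,\nu_2}\big(B_{1,\nu_1}B_{2,\nu_2}\big)\cdot\Big(\sum_{\nu_3,\nu_4}\gamma_{v,\nu,\alpha}\,B_{3,\nu_3}B_{4,\nu_4}\Big).
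\]
Here $|\gamma_{v,\nu,\alpha}|\le c$, and each $\nu_i$ takes at most $cr$ values. One layer computes the $B_{i,\nu_i}$. A second layer computes the at most $cr^2$ products $B_{1,\nu_1}B_{2,\nu_2}$ and $B_{3,\nu_3}B_{4,\nu_4}$. The inner sums are affine functions of this layer, so a third layer computes the at most $cr^2$ products of the two brackets. Further $q$ layers multiply by the monomials.

Nodes of the same size are computed in parallel. The sum subtracted in $F_Q$ is computed in the first layer and passed on. This gives $l(q+3)$ hidden layers of width at most $cr^2$ with weights bounded by $cm$. Unused neurons get zero weights. \qed

\subsubsection{Lipschitz property of the networks}

\begin{lemma}\label{le3}
There is $c_4\in\N$, depending only on $H$, such that for $n\ge\max\{W,D\}$ and $\|\vartheta\|_\infty,\|\vartheta'\|_\infty\le2n$
\[
\sup_{z\in[0,1]^D}|F_\vartheta(z)-F_{\vartheta'}(z)|\le n^{c_4-1}\cdot\|\vartheta-\vartheta'\|_\infty .
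\]
\end{lemma}

\head{Proof.} Put $\Delta=\|\vartheta-\vartheta'\|_\infty$. Suppose that the inputs of a layer in the two networks are bounded by $A\ge1$ and differ by at most $A\Delta$. Then the values of the affine maps are bounded by $4n^2A$ and differ by at most $6n^2A\Delta$. So the outputs have the same property as the inputs, with $48n^4A^2$ in place of $A$. We start with $A=1$ and apply this $H+1$ times. \qed

\subsubsection{Proof of Theorem \ref{th2}}

Take $c_3$ and $c_4$ from Lemmas \ref{le2} and \ref{le3}. Each network has at most $c_7r^4$ weights for some $c_7\in\N$, and we set $c_2=2c_7(c_4+1)$. Throughout, $n$ is sufficiently large.

In the \emph{first step of the proof} we choose the cubes. Write $L=\log K$, $\rho=\rho_{n,K}$ and $m_0=\rho^{-1/p}$, so that
\begin{equation}\label{m0}
m_0^{2p+D}=n\cdot L^{D/4-1}.
\end{equation}
The assumption $L\le n^{\beta^*}$ implies $L^{1/4}\le m_0\le n^{1/(2p+4)}$, and $K\ge n^{c_2}$ implies $r\ge1$. Divide $[0,1]^D$ into $N=M^D$ cubes of side $1/M$, where $M=\lceil m_0/L^{1/4}\rceil\le2m_0/L^{1/4}$. By (\ref{m0}) and the definition of $r$,
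\begin{equation}\label{par}
\frac{N\cdot L}{n}\le2^D\rho^2,\qquad(rM)^{-p}\le c\,(\log n)^{p/4}\rho,\qquad rM\le2n^{1/6}.
\end{equation}
Furthermore $N\le n$, $W\le n$, $\log n\le T\le n$ and $\omega\le1$. Set
\[
\delta_0=c_3(rM)^{-p}+\frac2n+3\eps\log n\ \le\ c\,(\log n)^{p/4}\rho .
\]
For each cube $Q$ let $\vartheta_Q$ be the weight vector of the network $F_Q-\delta_0$. By (\ref{par}) we have $\|\vartheta_Q\|_\infty\le n-1$.

In the \emph{second step of the proof} we consider the initialization. For fixed $k$ and $Q$,
\[
\PROB\big\{\|\vartheta_k^{(0)}-\vartheta_Q\|_\infty\le n^{-c_4}\big\}\ge n^{-(c_4+1)c_7r^4}\ge K^{-1/2}.
\]
Let $E_n$ be the event that for each cube $Q$ some index $k=k(Q)$ has this property. Since $K\ge n^2$, we get $\PROB(E_n^c)\le Ne^{-\sqrt K}\le ne^{-n}$.

In the \emph{third step of the proof} we apply Theorem \ref{th1}, conditionally on an initialization in $E_n$. Let $I$ be the set of the indices $k(Q)$. At all times $\vartheta_{k(Q)}^{(t)}$ is within $2n^{-c_4}$ of $\vartheta_Q$. By Lemma \ref{le3} the corresponding network differs from $F_Q-\delta_0$ by at most $2/n$. By Lemma \ref{le2} it is therefore at most $f-3\eps\log n$ on $[0,1]^D$ and at least $f-2\delta_0$ on $Q$. Taking the maximum over all windows and all cubes, we obtain
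\[
\eta(x)-2\delta_0\le\max_{k\in I}h_k^{(t)}(x)\le\eta(x)-3\eps\log n .
\]
As $NT^2\le n^3$, assumption (\ref{ass}) holds with $\delta=2\delta_0$. Theorem \ref{th1} and (\ref{par}) yield
\[
\EXP|\eta_n(X)-\eta(X)|\le c\,T\big(\rho^2+(\log n)^{p/2}\rho^2\big)+2ne^{-n}\le c\,(\log n)^{1+p/4}\rho .
\]
\qed

\subsection{Proof of Theorem \ref{th3}}

\subsubsection{Parities in the max-pooling model}

Let $\kappa=D/4$ be the number of leaves. For $\xi\in\{-1,1\}^{\kappa\times N}$ and $\bi=(i_1,\dots,i_\kappa)\in\{1,\dots,N\}^\kappa$ write $\xi^{\bi}=\prod_{s=1}^\kappa\xi_{s,i_s}$. In the next lemma each leaf stores $N$ signs with amplitude of order $N^{-p/4}$, the other nodes add them, and max-pooling turns the sum into a product. The last operation loses no amplitude, because the maximum is not subject to the smoothness constraint.

\begin{lemma}\label{le4}
Assume that the images contain $2^{\kappa-1}$ disjoint windows. There is $c_8\le1/4$ such that for each $N\in\N$ there are images $x(\bi)$, $\bi\in\{1,\dots,N\}^\kappa$, with the following property. For every $\xi$ there is a function $\eta_\xi$ as in Definition \ref{de2} with
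\[
\eta_\xi(x(\bi))=\frac12+\gamma\cdot\xi^{\bi}\quad\mbox{for all }\bi,\qquad\mbox{where }\gamma=c_8N^{-p/4}.
\]
The images do not depend on $\xi$, and each can be computed in time polynomial in $N$.
\end{lemma}

\head{Proof.} Number the leaves by $s=1,\dots,\kappa$. Choose disjoint closed intervals $J_1,\dots,J_\kappa\subset[1/2,1]$ of positive length. Let $\chi_s:\R\to[0,1]$ be infinitely differentiable with compact support, equal to $1$ on $J_s$, and equal to $0$ on $[0,1/4]$ and on the other intervals.

In $J_s\times[0,1/4]^3$ choose $2N$ disjoint cubes of side $cN^{-1/4}$ from a grid, with centers $y_{s,i,e}$ $(i\le N,\ e\in\{-1,1\})$. Let $\Psi_{s,i,e}:\R^4\to[0,1]$ be a rescaled copy of a fixed smooth bump, supported in the corresponding cube and equal to $1$ at its center. For a constant $0<\alpha\le1/12$ attach to leaf $s$ the function
\[
g_s(u)=\frac12+\alpha\Big(\chi_s(u_1)-1+N^{-p/4}\sum_{i,e}\Big(e\,\xi_{s,i}-1+\frac1\kappa\Big)\Psi_{s,i,e}(u)\Big).
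\]
Attach to every other node the function
\[
g(u)=\frac12+\alpha\cdot\zeta\Big(\frac{u_1+u_2+u_3+u_4}4-\frac12\Big),
\]
where $\zeta:\R\to[-1,1]$ is smooth with compact support and $\zeta(t)=t$ for $|t|\le1/4$. All these functions take values in $[1/4,3/4]$. The bumps have disjoint supports, and the factor $N^{-p/4}$ compensates their rescaling. So all functions are $(p,C)$-smooth if $\alpha$ is small enough, depending only on $p$, $C$ and $l$. The resulting function $f$ satisfies
\[
f-\frac12=\frac{\alpha^{l-1}}{\kappa}\sum_{s=1}^\kappa\Big(f_s-\frac12\Big).
\]
Let $\eta_\xi$ be its maximum over the windows, and set $c_8=\alpha^l/\kappa$.

Index the disjoint windows by the vectors $e\in\{-1,1\}^\kappa$ with $\prod_se_s=1$, and call them tiles. In the image $x(\bi)$, leaf $s$ of tile $e$ has the grey values $y_{s,i_s,e_s}$. All pixels outside the tiles are $0$.

A grey value in $J_s$ occurs only at the first pixel of leaf $s$ of a tile. So in a window which is not a tile, every leaf has the value $\frac12-\alpha$, and $f=\frac12-\alpha^l\le\frac12-\gamma$. On tile $e$ we have
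\[
f=\frac12+\gamma\Big(\sum_{s=1}^\kappa e_s\xi_{s,i_s}-\kappa+1\Big).
\]
The maximum of the sum over all tiles is $\kappa$ if $\xi^{\bi}=1$, and it is $\kappa-2$ if $\xi^{\bi}=-1$. \qed

\subsubsection{Proof of Theorem \ref{th3}}

We use the hypercontractive inequality (Theorem 9.21 in O'Donnell (2014)): a polynomial $R$ of degree at most $\kappa$ in independent uniform signs satisfies $(\EXP|R|^b)^{1/b}\le(b-1)^{\kappa/2}(\EXP R^2)^{1/2}$ for all $b\ge2$. Together with Markov's inequality it gives
\begin{equation}\label{hyper}
\PROB\{R^2>e^2\,b^\kappa\,\EXP R^2\}\le e^{-b}.
\end{equation}

Let $L=\log K$, define $m_0\ge1$ by (\ref{m0}), and apply Lemma \ref{le4} with $N=\lceil240\,m_0^4\rceil$. Then
\begin{equation}\label{N}
\gamma\ge c\,\rho_{n,K}\qquad\mbox{and}\qquad N^{\kappa+p/2}\ge240^\kappa\,n\,L^{\kappa-1}.
\end{equation}
Let $X=x(\bi)$ with $\bi$ uniformly distributed. Let $P_\xi\in\cP$ be the distribution with a posteriori probability $\eta_\xi$, and let $P_0$ be the distribution under which $Y$ is a uniform sign independent of $X$. We write $P\phi$ for the integral of $\phi$ with respect to $P$, and we draw $\xi$ uniformly at random.

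In the \emph{first step of the proof} we consider one fixed query $\phi$. The difference
\[
R(\xi)=P_\xi\phi-P_0\phi=\gamma N^{-\kappa}\sum_{\bi}\big(\phi(x(\bi),1)-\phi(x(\bi),-1)\big)\,\xi^{\bi}
\]
is a polynomial of degree at most $\kappa$ in $\xi$. The monomials $\xi^{\bi}$ are orthonormal, so $\EXP R^2\le4\gamma^2N^{-\kappa}P_0\phi^2$. Since $\gamma\le1/4$, we have $P_0\phi^2\le2P_\xi\phi^2$ for every $\xi$. By (\ref{hyper}) with $b=4L$ and by (\ref{N}), with probability at least $1-K^{-4}$,
\[
R(\xi)^2\le8e^2(4L)^\kappa N^{-\kappa-p/2}\cdot P_\xi\phi^2\le\frac Ln\cdot P_\xi\phi^2 .
\]
In this case $P_0\phi$ is an admissible answer under $P_\xi$.

In the \emph{second step of the proof} we run the algorithm. Under $P_\xi$ we answer $P_0\phi$ whenever this is admissible, and $P_\xi\phi$ otherwise. Fix the internal randomness of the algorithm and consider the run in which every answer is $P_0\phi$. Its queries and its output $C_0$ do not depend on $\xi$. By the first step and the union bound, the actual run coincides with it with probability at least $1-K^{-2}\ge3/4$.

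Each $\xi^{\bi}$ is a uniform sign, so $C_0(x(\bi))\ne\xi^{\bi}$ has probability $1/2$. Hence $\hat C(x(\bi))\ne\xi^{\bi}$ has probability at least $1/4$. By (\ref{excess}) the average of $\cE(\hat C)$ over $\xi$ is at least $\gamma/2$. So some $\xi$ attains this bound, and (\ref{N}) gives the assertion. \qed

\subsection{Proof of Theorem \ref{th4}}

Suppose that $a>a_{D/2}(\beta)$. We construct a test which contradicts (H$_\kappa$) for $\kappa=D/4$. The main point is that one equation with constant noise can be turned into almost $\gamma^{-2}$ observations with bias $\gamma$.

In the \emph{first step of the proof} we choose the parameters. Fix $\nu$ with
\[
\frac p{4a}<\nu<\frac{p}{4\,a_{D/2}(\beta)}=\frac{p/2+\kappa/2}{1+\beta(\kappa/2-1)},
\]
and set $y=\nu\beta$. By (\ref{expo}) we have $a_{D/2}(\beta)\ge p\beta/4$, so $y<1$. The upper bound on $\nu$ is equivalent to $\nu-p/2<y+(1-y)\kappa/2$. Choose $\mu>0$ strictly between these two numbers. Set $n=\lceil N^\nu\rceil$ and $m=\lceil N^\mu\rceil$, and let $\gamma$ be as in Lemma \ref{le4}. For some $\epsilon_0>0$ we then have, as $N\to\infty$,
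\begin{equation}\label{small}
n^{-a}=o(\gamma)\qquad\mbox{and}\qquad\gamma^2\cdot\Big(\frac{2n}m+(\log N)^2\Big)=O(N^{-\epsilon_0}).
\end{equation}

In the \emph{second step of the proof} we turn an instance $(\bi_j,b_j)_{j\le m}$ into a sample. Draw $j_1,\dots,j_n$ independently and uniformly from $\{1,\dots,m\}$, and set $X_t=x(\bi_{j_t})$. Let $n_j$ be the number of times $j$ is drawn. By Bernstein's inequality, with probability $1-o(1)$ all $n_j$ are at most $2n/m+(\log N)^2$. Otherwise the test rejects.

For $b\in\{-1,1\}$ let $Q_{j,b}$ be the distribution of $n_j$ independent signs with mean $2\gamma b$. Let $\tilde Q_{j,b}$ be this distribution conditioned on the event that the sum $\Sigma$ of the signs satisfies $|\Sigma|\le1/(8\gamma)$. This event has the same probability for both values of $b$. By Hoeffding's inequality and (\ref{small}), its complement has probability $o(1/m)$, uniformly in $j$. On the event, for large $N$, the likelihood ratio satisfies
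\[
\frac{\tilde Q_{j,1}}{\tilde Q_{j,-1}}=\Big(\frac{1+2\gamma}{1-2\gamma}\Big)^{\Sigma}\in\Big[\frac13,3\Big].
\]
Therefore
\[
\Lambda_{j,b}=\frac32\,\tilde Q_{j,b}-\frac12\,\tilde Q_{j,-b}
\]
is a probability distribution. It can be sampled in polynomial time, by drawing first $\Sigma$ and then a random arrangement of the signs. Independently for each $j$, we draw the labels $(Y_t)_{t:\,j_t=j}$ from $\Lambda_{j,b_j}$.

The test computes $\hat C_n$ from this sample, draws $j$ uniformly from $\{1,\dots,m\}$, and accepts if $\hat C_n(x(\bi_j))=b_j$. Its running time is $\exp(O(N^y))$.

In the \emph{third step of the proof} we treat the planted case. Use Lemma \ref{le4} with $\xi_{s,i}=\xi_i$, and condition on $\xi$ and on the tuples. Then $b_j=\xi^{\bi_j}$ with probability $3/4$, independently for different $j$, and
\[
\frac34\,\Lambda_{j,b}+\frac14\,\Lambda_{j,-b}=\tilde Q_{j,b}.
\]
So, given $j_1,\dots,j_n$, the blocks of labels are independent with distributions $\tilde Q_{j,\xi^{\bi_j}}$. The whole sample is therefore within total variation distance $o(1)$ of an independent sample from a distribution in $\cP$. This distribution has a posteriori probability $\eta_\xi$, and its image is $x(\bi_j)$ with $j$ uniform. By (\ref{excess}) and (\ref{small}),
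\[
\PROB\big\{\hat C_n(x(\bi_j))\ne\xi^{\bi_j}\big\}\le\frac{O(n^{-a})}{2\gamma}+o(1)=o(1).
\]
Hence the test accepts with probability at least $3/4-o(1)$.

In the \emph{fourth step of the proof} we treat the null case. Here $b_j$ is a uniform sign which affects the sample only through the $j$-th block of labels. The total variation distance between $\Lambda_{j,1}$ and $\Lambda_{j,-1}$ is twice that between $\tilde Q_{j,1}$ and $\tilde Q_{j,-1}$. By Pinsker's inequality and (\ref{small}) it is at most $c\gamma\sqrt{n_j}+o(1)=o(1)$. Hence the test accepts with probability at most $1/2+o(1)$. This contradicts (H$_\kappa$). \qed

\end{document}
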